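# A Short Proof of Validity for Resampling-Based Multisplit Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vesely, Goeman and Finos test subsets of coefficients in a Gaussian linear model by summing sign-flipped scores over repeated splits of the data. Their main theorem states that the test has asymptotic level $\alpha$. We show that it is false under the stated assumptions alone: with Lasso selection, the type I error can be arbitrarily close to one. The original argument uses two further conditions, independent selection and vanishing leverage, and neither can be deleted. Under these conditions we give a short proof of the theorem for every subset and every monotone combining function. The proof rescales the errors in the tested directions and compares the result with an exact test. It needs no central limit theorem, no limit distribution and no continuity of the combining function.

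**Keywords:** exchangeability, high-dimensional linear regression, leverage, Multisplit, sign-flipping

## 1 Introduction

When a regression has more variables than observations, one can select variables on half of the data and test them on the other half (Wasserman and Roeder, 2009). The Multisplit of Meinshausen et al. (2009) repeats this over many splits. Vesely, Goeman and Finos (2022), henceforth VGF, combine it with the sign-flipping test of Hemerik et al. (2020) and De Santis et al. (2022). Their main result, Theorem 2, asserts that the resulting test of any intersection hypothesis has asymptotic level $\alpha$.

That statement cannot be proved as printed, and we give two counterexamples. Each violates one condition that the proof of VGF uses but their theorem omits. Once these two conditions are stated, we prove the whole conclusion, including asymptotic exactness, by an elementary argument.

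Existing proofs pass through the joint limit of all observed and flipped scores. VGF compute its covariance, identify a matrix normal limit, carry it through the standardization and the combining function, and apply a rank lemma of Hemerik et al. (2020). The closest recent result, by Andreella and Finos (2026), concerns clustered data without splitting. It follows the same route and assumes a continuous combining function whose limit statistic has no atoms. Continuity and a condition on ties also underlie the general theory of Canay et al. (2017).

We replace this route with one observation. Shrinking the errors by a factor $t<1$ in the tested directions multiplies the observed scores by $t$ and barely moves the flipped scores. This slack absorbs the effect of estimating the nuisance coefficients, so that a rejection implies a rejection by an exact test. For $t$ near one, the shrinkage hardly changes the distribution of the errors.

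Several ingredients are known. The exact test is classical (see Hemerik and Goeman, 2018). Comparison with a test based on the true errors appears in Arlot et al. (2010) and Toulis (2019), and level bounds through total variation in Barber and Janson (2022). The second-moment identity (5) is used by VGF. We have not found the rescaling argument in earlier work.

Section 2 defines the test, Section 3 states the theorem, and Section 4 presents the counterexamples. All proofs are in the appendix, and none relies on the works cited above.

## 2 Model and test

This section recalls the setting of VGF. Let $n$ be even and
$$
Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2I),
$$
where the fixed design $X$ has columns $X_1,\dots,X_m$. For a set $\mathcal S$ of $s\ge1$ variables, the hypothesis $H_{\mathcal S}$ states that $\beta_j=0$ for all $j\in\mathcal S$. Limits are taken as $n\to\infty$. The size $s$, the level $\alpha\in[0,1)$, the number $Q$ of splits and the number $B\ge2$ of transformations are fixed, while $m$, $X$ and $\beta$ may vary with $n$.

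VGF assume that $X^\top X/n$ has a positive semi-definite limit. Our theorem does not need this, and both counterexamples satisfy it.

### 2.1 Repeated splits

For $q=1,\dots,Q$, partition the observations into halves $\mathcal D_0^q$ and $\mathcal D^q$. The splits are uniformly random, independent of each other and of $\varepsilon$. A set $\mathcal A^q$ of variables is selected from the observations in $\mathcal D_0^q$, possibly with independent auxiliary randomness. Let $\mathcal G$ be the $\sigma$-field generated by all splits and selected sets. VGF make two assumptions on the selection.

**Assumption 1 (sparsity).** For each $q$, $|\mathcal A^q|\le n/2$.

**Assumption 2 (screening).** For each $q$, the probability that $\mathcal A^q$ contains $\{j:\beta_j\ne0\}$ tends to one.

### 2.2 Flipped scores

Let $I^q$ be the diagonal matrix that sets the coordinates outside $\mathcal D^q$ to zero. Let $H^q$ be the orthogonal projection onto the span of $\{I^qX_k:k\in\mathcal A^q\}$, and define $H^q_{-j}$ in the same way from $\mathcal A^q\setminus\{j\}$. Put $R^q_{-j}=I^q-H^q_{-j}$ if $j\in\mathcal A^q$, and $R^q_{-j}=0$ otherwise.

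Let $F_1=I$. The flips $F_2,\dots,F_B$ are diagonal matrices of independent uniform signs, independent of everything above. Write $\tilde x=x/\|x\|$, with $\tilde 0=0$. The standardized scores are given by
$$
r_j^q=R^q_{-j}X_j,\qquad u_{jb}=\sum_{q=1}^QR^q_{-j}F_br_j^q,\qquad \tilde U_j^b=\tilde u_{jb}^\top Y. \tag{1}
$$
We omit the factor $n^{-1/2}$ of VGF, which cancels on standardizing.

Let $g:[0,\infty)^s\to\mathbb R$ be Borel and non-decreasing in each argument, and set $\tilde U^b_{\mathcal S}=g\big(|\tilde U_j^b|:j\in\mathcal S\big)$. The test rejects $H_{\mathcal S}$ when
$$
\tilde U^1_{\mathcal S}>\tilde U_{\mathcal S}^{(\lceil(1-\alpha)B\rceil)}, \tag{2}
$$
where the right side is an order statistic of the $B$ values. Equivalently, the first value strictly exceeds at least $\lceil(1-\alpha)B\rceil$ of the others. We write $\alpha_B=\lfloor\alpha B\rfloor/B\le\alpha$.

## 3 Asymptotic validity

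We first state the two conditions that the original argument leaves out of its hypotheses.

**Assumption 3 (independent selection).** Given $\mathcal G$, the errors $\varepsilon_i$ with $i\in\mathcal D^1\cup\dots\cup\mathcal D^Q$ are independent $\mathcal N(0,\sigma^2)$ variables.

This holds for every selection rule when $Q=1$. It holds for every $Q$ when the rule ignores $Y$, as does the oracle in the simulations of VGF. Their proof uses it when computing the moments of the scores as though the weights $u_{jb}$ did not depend on the errors.

**Assumption 4 (vanishing leverage).** The quantity $h=\max_{q,i}H^q_{ii}$ tends to zero in probability.

This is the usual leverage condition (Huber and Ronchetti, 2009, Chapter 7), applied to the selected designs. VGF list vanishing leverage as a general property of hat matrices in their Appendix C.1. It is a restriction, since $h\ge2\operatorname{rank}(H^q)/n$. Their version concerns $H^q_{-j}$, and Remark 1 in the appendix shows that our proof covers it too.

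Let $a_j=\tilde u_{j1}$ be the weight vector of the observed score. Let $\Pi$ be the orthogonal projection onto the tested directions, that is, onto the span of $\{a_j:j\in\mathcal S\}$. We need one fact about the design: each flipped weight vector is close to $F_ba_j$, which is almost orthogonal to these directions.

**Lemma 1.** *Under Assumption 4, for $j\in\mathcal S$ and $b\ge2$, both $\|\tilde u_{jb}-F_ba_j\|$ and $\|\Pi F_ba_j\|$ tend to zero in probability.*

The theorem follows by evaluating the test at the rescaled errors
$$
\varepsilon^{(t)}=\varepsilon+(t-1)\Pi\varepsilon,\qquad t>0. \tag{3}
$$

**Theorem 1.** *Suppose that Assumptions 2–4 and $H_{\mathcal S}$ hold.*

*(a) The test (2) satisfies $\limsup_n P(\text{reject})\le\alpha_B\le\alpha$.*

*(b) Suppose also that $P(a_j\neq0\text{ for some }j\in\mathcal S)\to1$ and*
$$
g(x)<g(cx)\qquad\text{for all }x\ne0\text{ and }c>1. \tag{4}
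$$
*Then $P(\text{reject})\to\alpha_B$.*

Part (a) is the conclusion of Theorem 2 of VGF, and part (b) is the limit displayed at the end of their proof. Condition (4) holds for the maximum, for sums with positive weights, and for every $g$ strictly increasing in each argument. Some such conditions are needed in (b), because the test never rejects if $g$ is constant or if no variable in $\mathcal S$ is selected.

## 4 Counterexamples

We now show that neither Assumption 3 nor Assumption 4 can be removed from Theorem 1. In both examples $\beta=0$, $\sigma=1$, $\mathcal S=\{1\}$, $g(x)=x$ and $1/B\le\alpha<1$. Both meet every hypothesis printed by VGF.

### 4.1 Lasso selection

With several splits, observations used for selection in one split are used for testing in another. Dependence between splits is a known obstacle to calibration (Guo and Shah, 2023; He and Yan, 2026). Here it can remove all error control, even for the Lasso (Tibshirani, 1996) with one predictor.

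**Proposition 1.** *Let $X$ be a single column of ones. Select it in split $q$ when the minimizer of*
$$
\theta\mapsto\tfrac12\sum_{i\in\mathcal D_0^q}(Y_i-\theta)^2+\tfrac12c\sqrt n\,|\theta|
$$
*is non-zero. Assumptions 1, 2 and 4 hold. For every $\gamma<1$ there is a constant $c>0$ such that $\liminf_nP(\text{reject})\ge\gamma$ for every sufficiently large fixed $Q$.*

Here $X^\top X/n=1$, and the rule has the screening property at every fixed value of $\beta$.

### 4.2 High leverage

Standardization gives all non-zero scores the same marginal distribution, but it does not make them exchangeable. With high leverage, the flipped scores can nearly coincide in absolute value while being nearly independent of the observed score. Zinovev (2026) describes a different failure of flipped residuals, caused by a few dominant observations.

**Proposition 2.** *Let $Q=1$ and $\gamma<1/4$. There are a design with fixed $m$ and convergent $X^\top X/n$, and a selection rule satisfying Assumptions 1–3, such that $P(\text{reject})\ge\gamma$ for all large $n$.*

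The same construction also works with $m\gg n$. It contradicts the finite-sample exactness that VGF assert for single hypotheses. It applies to their approximate method as well (their Theorem 3), which coincides with (2) when $Q=1$.

## 5 Discussion

The level of the multisplit test follows from a second-moment identity, the monotonicity of $g$ and a comparison of two normal densities. The correlations between the scores never enter, so they may degenerate or fail to converge. The density comparison relies on the Gaussian model of VGF, whereas arguments based on the central limit theorem extend to other error distributions. We have not treated the approximate method for $Q>1$.

Proposition 1 uses a large number of splits, and does not quantify the error at customary values of $Q$. A guarantee for arbitrary selection rules is still available under Assumptions 2 and 4. Run the test on each split separately at level $\alpha/2$, and reject when at least half of these tests reject. Theorem 1 with $Q=1$ and Markov's inequality give asymptotic level $\alpha$. This is the median aggregation of Meinshausen et al. (2009).

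## A Proofs

### A.1 Projections and flips

Let $M$ be a fixed orthogonal projection, $x$ a fixed vector and $b\ge2$. Distinct signs are uncorrelated, so
$$
\mathbb E\|MF_bx\|^2=\sum_iM_{ii}x_i^2. \tag{5}
$$
We also use two elementary inequalities. Cauchy–Schwarz gives $(Mx)_i^2\le M_{ii}\|x\|^2$, and the triangle inequality gives $\|\tilde x-\tilde y\|\le2\|x-y\|/\|y\|$ for $y\neq0$.

### A.2 Validity

**Lemma 1.** *Under Assumption 4, for $j\in\mathcal S$ and $b\ge2$, both $\|\tilde u_{jb}-F_ba_j\|$ and $\|\Pi F_ba_j\|$ tend to zero in probability.*

*Proof.* Write $u=u_{j1}=\sum_qr_j^q$. Since $X_j^\top u=\sum_q\|r_j^q\|^2$, both norms vanish when $u=0$. Otherwise, (1) gives $u_{jb}=F_bu-\sum_qH^q_{-j}F_br_j^q$. The diagonal entries of $H^q_{-j}$ are at most $h$, and the trace of $\Pi$ is at most $s$. Hence (5) yields
$$
\mathbb E\big(\|\tilde u_{jb}-F_ba_j\|\bigm|\mathcal G\big)\le2\sqrt h\sum_q\frac{\|r_j^q\|}{\|u\|},
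\qquad
\mathbb E\big(\|\Pi F_ba_j\|\bigm|\mathcal G\big)\le\sqrt s\sum_q\frac{\|r_j^q\|_\infty}{\|u\|}. \tag{6}
$$
As $r_j^q=H^qr_j^q$, we have $\|r_j^q\|_\infty\le\sqrt h\,\|r_j^q\|$. It therefore suffices to show that $\|r_j^q\|^2\le2^Q\|u\|^2$ with probability tending to one.

The vectors $u$ and $r_j^q$ agree on $\mathcal C=\bigcap_{p\ne q}\mathcal D_0^p$, which is the whole sample if $Q=1$. This set is independent of $r_j^q$. Its membership indicators have mean $2^{1-Q}$ and non-positive covariances. Given $r_j^q\neq0$, the fraction of $\|r_j^q\|^2$ carried by $\mathcal C$ thus has mean $2^{1-Q}$ and variance at most $\|r_j^q\|_\infty^2/\|r_j^q\|^2\le h$. By Chebyshev's inequality and $h\le1$,
$$
P\big(\|u\|^2<2^{-Q}\|r_j^q\|^2\big)\le4^Q\,\mathbb Eh\to0.\qquad\square
$$

**Theorem 1(a).** *Under Assumptions 2–4 and $H_{\mathcal S}$, $\limsup_nP(\text{reject})\le\alpha_B$.*

*Proof.* Let $\phi(e)\in\{0,1\}$ be the decision (2) computed from the scores $\tilde u_{jb}^\top e$, with the weights held fixed. When every $\mathcal A^q$ contains the active variables, $R^q_{-j}X\beta=0$ for all $j\in\mathcal S$. Hence $P(\text{reject})=\mathbb E\phi(\varepsilon)+o(1)$.

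Errors outside $\bigcup_q\mathcal D^q$ do not enter the scores, so we may redraw them. By Assumption 3 we can then take $\varepsilon\sim\mathcal N_n(0,\sigma^2I)$ independent of $\mathcal G$ and the flips. Absorbing $\sigma$ into $g$, we set $\sigma=1$.

*Step 1: an exact test.* Put
$$
Z_j^b=a_j^\top F_b\varepsilon,\qquad W_t^b=g\big(t|Z_j^b|:j\in\mathcal S\big),\qquad 
\mathcal R_t=\big\{W_t^1>W_t^{(\lceil(1-\alpha)B\rceil)}\big\}.
$$
Given $\mathcal G$ and $|\varepsilon_1|,\dots,|\varepsilon_n|$, the vectors $F_1\varepsilon,\dots,F_B\varepsilon$ have independent uniform signs. So $W_t^1,\dots,W_t^B$ are exchangeable. At most $\lfloor\alpha B\rfloor$ of them exceed the order statistic, whence $P(\mathcal R_t)\le\alpha_B$.

*Step 2: rescaling the errors.* Fix $t>0$. At $\varepsilon^{(t)}$, the observed scores are exactly $tZ_j^1$. For $b\ge2$,
$$
\tilde u_{jb}^\top\varepsilon^{(t)}=Z_j^b+(t-1)(\Pi F_ba_j)^\top\varepsilon+(\tilde u_{jb}-F_ba_j)^\top\varepsilon^{(t)}=Z_j^b\,\big(1+o_P(1)\big). \tag{7}
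$$
To justify the last equality, condition on $\mathcal G$ and the flips. If $a_j=0$, all terms vanish. Otherwise $Z_j^b$ is standard normal, and the two remainders are centered normal with variances that tend to zero in probability by Lemma 1.

Now let $t<1$. With probability tending to one, $|\tilde u_{jb}^\top\varepsilon^{(t)}|\ge t|Z_j^b|$ for all $j\in\mathcal S$ and $b\ge2$. The observed combined statistic then equals $W_t^1$, while the $b$-th is at least $W_t^b$. A rejection therefore implies $\mathcal R_t$, and
$$
\mathbb E\phi(\varepsilon^{(t)})\le\alpha_B+o(1).
$$

*Step 3: undoing the rescaling.* Given $\mathcal G$ and the flips, $\varepsilon$ and $\varepsilon^{(t)}$ are centered normal vectors whose scales differ by the factor $t$ in at most $s$ orthogonal directions. For any $t>0$, the wider density is everywhere at least $\min(t,1/t)^s$ times the narrower one. Their total variation distance is thus at most
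$$
\delta_t=1-\min(t,1/t)^s. \tag{8}
$$
Hence $\limsup_n\mathbb E\phi(\varepsilon)\le\alpha_B+\delta_t$ for every $t<1$. Let $t\uparrow1$. $\square$

**Theorem 1(b).** *If in addition (4) holds and $P(a_j\ne0\text{ for some }j\in\mathcal S)\to1$, then $P(\text{reject})\to\alpha_B$.*

*Proof.* The same rescaling shows that ties are negligible. Fix $c>0$ and $t<1$, and replace $\varepsilon$ by $\varepsilon^{(t)}$ in the event $\{W_c^1\ge W_c^2\}$. By (8), its probability changes by at most $\delta_t$.

With probability tending to one, some $Z_j^2$ is non-zero and $|a_j^\top F_2\varepsilon^{(t)}|\ge\sqrt t\,|Z_j^2|$ for all $j\in\mathcal S$; the inequality is (7) without its second remainder. By (4), the modified event then implies
$$
W^1_{ct}\ge W^2_{c\sqrt t}>W^2_{ct},
$$
which has probability at most $1/2$ by exchangeability. Therefore
$$
\tfrac12+\tfrac12P(W_c^1=W_c^2)=P(W_c^1\ge W_c^2)\le\tfrac12+\delta_t+o(1).
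$$
Letting $t\uparrow1$ gives $P(W_c^1=W_c^2)\to0$. Without ties, exactly $\lfloor\alpha B\rfloor$ values exceed the order statistic in Step 1. So $P(\mathcal R_c)\to\alpha_B$ for every $c>0$.

Finally, take $t>1$. By (7), the inequalities of Step 2 reverse, so $\mathcal R_t$ implies $\phi(\varepsilon^{(t)})=1$ outside an event of vanishing probability. By (8), $\liminf_n\mathbb E\phi(\varepsilon)\ge\alpha_B-\delta_t$. Let $t\downarrow1$. $\square$

**Remark 1.** Assumption 4 enters only through (6), where $h$ may be replaced by the largest diagonal entry $h'$ of the matrices $H^q_{-j}$. Suppose, as VGF do, only that $h'\to0$. Suppose also that $\|X_j\|^2=O(n)$, that $\|X_j\|_\infty=o(\sqrt n)$, and that $\|u_{j1}\|^2/n$ is bounded away from zero in probability. The first two conditions follow from the convergence of $X^\top X/n$ along a fixed sequence of rows. The third says that the score variance does not degenerate, which VGF need in order to standardize their limit. Since $\|r_j^q\|\le\|X_j\|$ and $\|r_j^q\|_\infty\le\|X_j\|_\infty+\sqrt{h'}\,\|X_j\|$, both bounds in (6) vanish at once. Theorem 1 therefore also holds with these conditions, for all $j\in\mathcal S$, in place of Assumption 4.

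### A.3 Counterexamples

**Proposition 1.** *For a single constant predictor selected by the Lasso, Assumptions 1, 2 and 4 hold. For every $\gamma<1$ there is $c>0$ such that $\liminf_nP(\text{reject})\ge\gamma$ for every sufficiently large fixed $Q$.*

*Proof.* Put $Z=n^{-1/2}\sum_iY_i$ and $L_q=2n^{-1/2}\sum_{i\in\mathcal D_0^q}Y_i$. The variable is selected in the splits $\mathcal K=\{q:|L_q|>c\}$. For general $\beta$ we have $L_q\sim\mathcal N(\sqrt n\beta,2)$, which gives screening. Sparsity is immediate, and $h\le2/n$.

Now let $\beta=0$. If $\mathcal K\ne\emptyset$, let $\bar L$ be the mean of the $L_q$ over $\mathcal K$. The vector $u_{11}$ is the sum of the indicators of $\mathcal D^q$ over $q\in\mathcal K$. Its entries lie in $[0,|\mathcal K|]$ and have mean $|\mathcal K|/2$, so
$$
\tfrac12|\mathcal K|\sqrt n\le\|u_{11}\|\le|\mathcal K|\sqrt n,\qquad u_{11}^\top Y=|\mathcal K|\sqrt n\,(Z-\bar L/2).
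$$
It follows that $|\tilde U_1^1|\ge|Z-\bar L/2|$ and $\|a_1\|_\infty^2\le4/n$.

For $b\ge2$ we have $\tilde U_1^b=a_1^\top F_b\varepsilon$. Averaging over the signs first gives $\mathbb E(\tilde U_1^b)^2=\mathbb E\sum_ia_{1i}^2\varepsilon_i^2\le4$. Since $\alpha\ge1/B$, the test rejects whenever the observed statistic is strictly the largest. For every $z>0$, therefore,
$$
P(\text{reject})\ge P\big(\mathcal K\ne\emptyset,\ |Z-\bar L/2|>z\big)-4B/z^2. \tag{9}
$$

Given the splits, $(Z,L_1-Z,\dots,L_Q-Z)$ is centered normal with unit variances. The covariances involving $Z$ are zero. The others equal $4|\mathcal D^p\cap\mathcal D^q|/n-1$, which has mean zero and variance $1/(n-1)$. The vector thus converges in distribution to a standard normal vector. The boundary of the event in (9) lies in finitely many hyperplanes. Its probability therefore converges to the probability $\pi_Q$ of the same event in the model where $Z\sim\mathcal N(0,1)$ and, given $Z$, the $L_q$ are independent $\mathcal N(Z,1)$.

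In that model, let $Q\to\infty$. Almost surely, $\mathcal K$ is eventually non-empty and $\bar L\to\mu=\mathbb E(L_1\mid Z,\ |L_1|>c)$. Since $\mathbb E(L_1\mid Z,|L_1|)=|L_1|\tanh(Z|L_1|)$, we have $|\mu|\ge c\tanh(c|Z|)$. By Fatou's lemma,
$$
\liminf_{Q\to\infty}\pi_Q\ge P\big(\tfrac12c\tanh(c|Z|)-|Z|>z\big),
$$
and the right side tends to one as $c\to\infty$. In (9), choose first $z$, then $c$, then $Q$ large. $\square$

**Proposition 2.** *For $Q=1$ and $\gamma<1/4$, there are a design with fixed $m$ and convergent $X^\top X/n$, and a rule satisfying Assumptions 1–3, such that $P(\text{reject})\ge\gamma$ for all large $n$.*

*Proof.* Let $2\le N<n$ and $\mathcal J=\{2,\dots,N+1\}$, and let $e_i$ be the standard basis vectors. Take
$$
X_1=N^{1/4}e_1+\sum_{i\in\mathcal J}e_i,
$$
and let the other columns be the differences $e_i-e_k$ with $i<k$ in $\mathcal J$. Put $\mathcal J'=\mathcal J\setminus\mathcal D_0^1$ and $\nu=|\mathcal J'|$. Select $X_1$ and the differences between consecutive elements of $\mathcal J'$. This rule ignores $Y$ and selects $\max(1,\nu)\le n/2$ variables. Since $\beta=0$, Assumptions 1–3 hold.

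Condition on the event $1\in\mathcal D^1$, which has probability $1/2$. Let $N\to\infty$, with any even $n>N$. The count $\nu$ is hypergeometric, and $\nu/N\to1/2$ in probability. For $\nu\ge1$, put $v=\nu^{-1/2}\sum_{i\in\mathcal J'}e_i$. The selected differences span the vectors supported on $\mathcal J'$ whose entries sum to zero. Hence
$$
u_{1b}=(F_b)_{11}N^{1/4}e_1+\zeta_bv,\qquad\zeta_b=\nu^{-1/2}\sum_{i\in\mathcal J'}(F_b)_{ii}.
$$
Here $\zeta_1=\sqrt\nu$ is of order $N^{1/2}$, whereas $\zeta_b$ has second moment one for $b\ge2$. Consequently,
$$
|\tilde U_1^1|=|v^\top\varepsilon|+o_P(1),\qquad|\tilde U_1^b|=|\varepsilon_1|+o_P(1)\quad(b\ge2).
$$
The variables $v^\top\varepsilon$ and $\varepsilon_1$ are independent standard normals, so the conditional rejection probability tends to $1/2$.

As the choice of $n>N$ was arbitrary, some fixed $N$ gives $P(\text{reject})\ge\gamma$ for all even $n>N$. For this $N$, the dimension $m=1+\binom N2$ is fixed and $X^\top X/n\to0$. Taking $N=n-1$ instead gives an example with $m\gg n$. $\square$
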